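\documentclass{article}
\usepackage{times}
\usepackage[margin=1.15in]{geometry}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{cor}{Corollary}

\newcommand\EE{\mathbb E}
\newcommand\RR{\mathbb R}
\newcommand\PP{\mathbb P}
\newcommand\QQ{\mathbb Q}
\newcommand\cF{\mathcal F}
\newcommand\cI{\mathcal I}
\newcommand\cK{\mathcal K}
\newcommand\bone{\mathbf 1}

\begin{document}

\title{Sharp position limits for utility-based hedging in the Almgren-Chriss model with local volatility.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how far three results of Ekren and Nadtochiy, on exponential-utility hedging with linear temporary price impact, extend beyond the Bachelier model. We consider a Lipschitz European payoff on one driftless asset. The volatility and the impact coefficient are functions of the price, subject to regularity conditions that allow for the Black-Scholes model. The main result is an explicit necessary and sufficient condition for the optimal expected utility to be finite. In the Black-Scholes model with impact coefficient $\eta S^\alpha$, $\alpha>0$, it shows that an agent with no initial inventory can sell $q$ calls at a finite indifference price if and only if $q$ is below an explicit limit $q^*$, which depends neither on the strike nor on the maturity. For $\alpha>1$ and risk aversion $\gamma$, the price is asymptotic to $q^*/(\gamma(q^*-q))$ as $q\uparrow q^*$. For a constant impact coefficient, we show that the optimal trading rate is bounded for all payoffs and positions if and only if the volatility is bounded. In contrast, the small impact expansion of the marginal price holds in all of these models, for fixed positions and a terminal penalty proportional to $\eta$.
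\end{abstract}

\section{Introduction}

We study an agent with exponential utility who holds a European option and hedges it in the Almgren-Chriss model \cite{AC} with linear temporary impact. Ekren and Nadtochiy \cite{EN} analyze this problem for a Lipschitz payoff, constant volatility $\sigma$, constant impact coefficient $\eta$, and risk aversion $\gamma$. Three of their conclusions are the starting point of the present work. First, the value is finite for every position. Second, the optimal trading rate is bounded by a constant, a property they call endogenous boundedness. Third, if the payoff has a Lipschitz derivative and $\eta$ is small, the marginal indifference price is affine in the position at the leading order, with a slope proportional to $\lambda=\sqrt{2\gamma\eta}\,\sigma$. We ask which of these conclusions survive when $\sigma$ and $\eta$, and hence $\lambda$, depend on the price. The main example is the Black-Scholes model with impact coefficient $\eta S^\alpha$. The choice $\alpha=0$ is made in \cite{GS}, the choice $\alpha=1$ in \cite{FKTW,RS}, and $\alpha=2$ makes the cost proportional to the variance of price changes, as in \cite{GP}.

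Most of the literature on this problem assumes Gaussian prices: see \cite{GuP,EN} for the HJB approach, \cite{DM,DD} for the scaling limits with high risk aversion, and \cite{DOU} for an Ornstein-Uhlenbeck model. The duality theorem of \cite{D} allows for more general prices, but it requires an exponential moment of $\sup_t S_t^2$, which excludes the Black-Scholes model. The expansion of \cite{MMS} covers general diffusions, but the finiteness of the frictional value at every position is one of its hypotheses (Assumption 3.3 in the arXiv version); see also \cite{CHM}, which works under integrability conditions. It is known that a short call on a lognormal \emph{non-traded} asset has an infinite exponential indifference price \cite{He}, and that price impact rules out short positions under constant \emph{relative} risk aversion \cite{GW}. Neither fact settles the present problem, as our agent may trade arbitrarily fast and her wealth may be negative.

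Our main contribution is an exact description of the positions that have finite expected utility, under the regularity conditions of Assumption \ref{ass} (Theorem \ref{th:limit}). It holds at every fixed level of impact. In the Black-Scholes model, it says that an agent who is short $q$ calls must hold more than
$$
q-\int_{S_t}^\infty\frac{dy}{\lambda(y)}
$$
shares at each time $t$ before maturity, however far out of the money the calls are. Thus, the coefficient that appears in \cite{EN} in the small impact limit also determines a hard position limit. For $\alpha>0$ the integral is finite, and we denote its initial value by $q^*$. Theorem \ref{th:blowup} shows that the ask price of an agent with no initial inventory grows at least like $q^*/(\gamma(q^*-q))$ as $q\uparrow q^*$, uniformly over strikes, and that this rate and constant are exact for $\alpha>1$.

We also settle the other two conclusions. For a constant impact coefficient, endogenous boundedness holds for all payoffs and positions if and only if the volatility is bounded (Theorem \ref{th:bounded}). In the Black-Scholes model, every bounded trading rate gives an uncovered short call the utility $-\infty$ (Proposition \ref{prop:cap}), so the capped problems used in \cite{EN} need not approximate the original one. Nevertheless, for a fixed position and a terminal penalty proportional to $\eta$, the expansion of the marginal price holds under Assumption \ref{ass} alone (Theorem \ref{th:exp}). Its coefficient is the one predicted by \cite{MMS,EN}. What is new is a proof that covers calls on a lognormal asset, including the models in which the value is infinite on a part of the state space for every $\eta>0$. We do not study the HJB equation or the feedback form of the optimal control.

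Section \ref{se:limits} introduces the model and treats, in this order, the position limit, the price near this limit, and endogenous boundedness. Section \ref{se:small} contains the expansion. Two preliminary lemmas are proved in Appendix A, and the strategy needed for the expansion is constructed in Appendix B.

\section{Position limits and the optimal hedging strategy}\label{se:limits}

Let $W$ be a Brownian motion on $[0,T]$, with augmented natural filtration $(\cF_t)$, and let $I$ be either $\RR$ or $(0,\infty)$. The unaffected price and the agent's inventory are
$$
S_t=s+\int_0^t\sigma(S_r)\,dW_r,\qquad \pi_t=\pi_0+\int_0^t\nu_r\,dr,
$$
where $s\in I$, and the control $\nu$ is progressively measurable with $\int_0^T\nu_t^2dt<\infty$ a.s. Trades are executed at the price $S_t+\eta k(S_t)\nu_t$, with $\eta>0$. The agent holds $Q\in\RR$ options with payoff $H(S_T)$, and we write $f:=-QH$ for her liability. The following assumption is in force throughout.

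\begin{ass}\label{ass}
The payoff $H$ is Lipschitz. The functions $\sigma,k:I\to(0,\infty)$ are $C^2$, and $\sigma'$, $\sigma\sigma''$, $\sigma k'/k$, $\sigma^2k''/k$ are bounded. If $I=(0,\infty)$, then $\sigma(0+)=0$.
\end{ass}

The model of \cite{EN} has $I=\RR$, constant $\sigma$, and $k\equiv1$. By the Black-Scholes model we mean
\begin{equation}\label{BS}
I=(0,\infty),\qquad \sigma(y)=\sigma_0y,\qquad k(y)=y^\alpha,\qquad \sigma_0>0,\ \alpha\geq0.
\end{equation}
Given a terminal penalty $l\geq0$, the running loss and the total loss are
$$
L_t:=\eta\int_0^tk(S_r)\nu_r^2\,dr-\int_0^t\pi_r\,dS_r,\qquad \Psi:=L_T+f(S_T)+\frac l2\pi_T^2 .
$$
For a risk aversion $\gamma>0$, we set
$$
J(\nu):=\EE e^{\gamma\Psi},\qquad u(\pi_0,Q):=\frac1\gamma\log\inf_\nu J(\nu),
$$
and we call $\nu$ \emph{feasible} if $J(\nu)<\infty$. The optimal expected utility is a negative multiple of $e^{\gamma u}$. The indifference ask price of $q$ options is $u(\pi_0,-q)-u(\pi_0,0)$, and the marginal price is $p^*:=-\partial_Qu$, where either one-sided derivative may be used. Integration by parts gives, for $t\leq t'$,
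\begin{equation}\label{ibp}
L_{t'}-L_t=-\pi_t(S_{t'}-S_t)+\int_t^{t'}\left(\eta k(S_r)\nu_r^2-\nu_r(S_{t'}-S_r)\right)dr.
\end{equation}

The function $\rho(y):=\int_s^ydz/\sigma(z)$ maps $I$ onto $\RR$, and $Y:=\rho(S)$ satisfies $dY=dW-\frac12\sigma'(S)dt$. In particular, $Y$ has a bounded drift. For $y,z\in I$ and $r=|\rho(y)-\rho(z)|$, Assumption \ref{ass} yields
\begin{equation}\label{reg}
\frac{\sigma(y)}{\sigma(z)}\leq e^{Cr},\qquad \frac{k(y)}{k(z)}\leq e^{Cr},\qquad |y-z|\leq\sigma(z)\,re^{Cr}.
\end{equation}
Here and below, $C$ and $c$ are positive constants that may change from line to line. It follows that, for some $C_0\geq1$,
\begin{equation}\label{growth}
1+|S_t|+\sigma(S_t)^{\pm1}+k(S_t)^{\pm1}\leq Ce^{C_0|W_t|}.
\end{equation}
The frictionless price $P_t:=\EE[H(S_T)|\cF_t]$ satisfies $|P_t|\leq C(1+|S_t|)$. The next two lemmas are routine, and their proofs are in Appendix A.

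\begin{lemma}\label{le:basic}
If $\nu$ is feasible, then $\int_0^T\nu_t^2dt$ has finite moments of all orders and, for any stopping time $\tau\leq T$,
\begin{equation}\label{jensen}
\EE[e^{\gamma\Psi}|\cF_\tau]\geq e^{\gamma(L_\tau-QP_\tau)}.
\end{equation}
The function $u:\RR^2\to(-\infty,\infty]$ is convex. Whenever the value is finite, there is a unique optimal control $\nu^*$. The last statement also holds under a constraint $|\nu|\leq N$.
\end{lemma}

\begin{lemma}\label{le:delta}
There is a bounded continuous process $\Delta$ on $[0,T]$ such that $dP=\Delta\,dS$ and $d\Delta=\zeta\,(dW-\sigma'(S)dt)$, where $\EE[\int_\tau^T\zeta_t^2dt\,|\cF_\tau]\leq C$ for all stopping times $\tau\leq T$.
\end{lemma}

\subsection{Construction of feasible controls}

Define
$$
\lambda:=\sqrt{2\gamma\eta k}\,\sigma,\qquad g:=\frac\sigma\lambda,\qquad\text{so that}\qquad \gamma\eta k\nu^2=\frac12\Big(\frac\nu g\Big)^2,
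$$
and
$$
D_+(y):=\int_y^\infty\frac{dz}{\lambda(z)},\qquad D_-(y):=\int_{-\infty}^y\frac{dz}{\lambda(z)},\qquad
\beta_\pm(T):=\limsup_{y\to\pm\infty}\frac1{|y|}\left(f(y)-\frac{\rho(y)^2}{2\gamma T}\right).
$$
If $I=(0,\infty)$, we set $D_-:=\infty$ and $\beta_-:=-\infty$. Since $f$ grows at most linearly, only the sequences with $\rho(y)^2=O(|y|)$ contribute to $\beta_\pm$. Hence, $\beta_\pm$ does not depend on the base point $s$ of $\rho$. Moreover, $\beta_\pm$ is either identically $-\infty$, or finite and convex in $1/T$, and then locally Lipschitz in $T$. The condition that governs the problem is
\begin{equation}\label{cond}
\beta_+(T)-D_+(s)<\pi_0<D_-(s)-\beta_-(T).
\end{equation}

The intuition behind \eqref{cond} is as follows. A move of $W$ at a high speed $v$ lowers the log-probability at the rate $v^2/2$, while trading raises $\gamma\Psi$ at the rate $(\nu/g)^2/2$. During such a move, the agent can afford $|\nu|<g|v|$, that is, $|d\pi|<|dS|/\lambda$. She can therefore buy fewer than $D_+(s)$ shares in a fast rally, and she needs $\beta_+$ shares at its end.

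To prove sufficiency, we follow $Y$ by an absolutely continuous process. The idea of a Markovian pursuit whose speed explodes at the boundary of a tube is due to Lifshits and Setterqvist \cite{LS}, who minimize the long-run energy. Here we need an exponential moment of the energy.

\begin{lemma}\label{le:pursuit}
For any $a\in(0,1)$ and $\delta>0$, there is a continuous adapted process $v$ such that $\bar Y_t:=\int_0^tv_rdr$ satisfies $|Y-\bar Y|<\delta$ on $[0,T]$, and $\EE\exp\big(\frac a2\int_0^Tv_t^2dt\big)<\infty$.
\end{lemma}
\begin{proof}
Since $a<1$ is arbitrary and the bounded drift of $Y$ can be added to $v$, it suffices to treat $W$ in place of $Y$. Let $U(z):=-n\log(1-z^2/\delta^2)\geq 0$, with $n>1/(1-a)$. As $U''/(U')^2\to1/n$ at $\pm\delta$, we have $U''\leq(1-a)(U')^2+C$ on $(-\delta,\delta)$. Solve $dZ=dW-U'(Z)dt$, $Z_0=0$, up to the exit time from this interval, and put $v:=U'(Z)$. By It\^o's formula,
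$$
U(Z_t)+\frac12\int_0^t\left(v_r^2-U''(Z_r)\right)dr=\int_0^tv_rdW_r-\frac12\int_0^tv_r^2dr.
$$
Hence, $\EE\exp\big(U(Z_\tau)+\frac a2\int_0^\tau v_t^2dt\big)\leq e^{CT/2}$, where $\tau$ is the minimum of $T$ and the exit time from any compact subinterval. By Fatou's lemma, $Z$ does not reach $\pm\delta$ on $[0,T]$, and the exponential moment is finite.
\end{proof}

\begin{remark}
The lemma is false for $a=1$. In that case, Novikov's criterion would make $W-\bar Y$ a Brownian motion under an equivalent measure, so it could not be bounded by a constant.
\end{remark}

We write $\bar S:=\rho^{-1}(\bar Y)$. Let $\Pi\in C^1(I)$ have a compactly supported derivative, and let $\Phi(y):=\int_s^y\Pi(z)dz$. It\^o's formula gives
\begin{equation}\label{gain}
\int_t^T\Pi(\bar S_r)\,dS_r\geq\Phi(S_T)-\Phi(S_t)-C-\int_t^T\chi_r\,dW_r,\qquad \chi:=\big(\Pi(S)-\Pi(\bar S)\big)\sigma(S).
\end{equation}
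The process $\chi$ is bounded, as it vanishes when $S$ is outside a compact subset of $I$.

\begin{proposition}\label{prop:suff}
If \eqref{cond} holds, then there exists a feasible control.
\end{proposition}
\begin{proof}
Choose $p_+>\beta_+(T)$ and $p_-<-\beta_-(T)$, with $0\leq p_+-\pi_0<D_+(s)$ and $0\leq\pi_0-p_-<D_-(s)$. There exist $a\in(0,1)$ and a function $\Pi$ as above, equal to $p_\pm$ near the ends of $I$, such that $\Pi(s)=\pi_0$ and $0\leq\lambda\Pi'\leq a$. Increasing $a$, we may assume that $\pm p_\pm>\beta_\pm(T/a^2)$. Then,
\begin{equation}\label{static}
\gamma\big(f(y)-\Phi(y)\big)\leq C+\frac{a^2}{2T}\rho(y)^2,\qquad y\in I.
\end{equation}
Choose $\delta$ so that $k(y)/k(z)\leq1/a$ whenever $|\rho(y)-\rho(z)|\leq\delta$. Apply Lemma \ref{le:pursuit} with this $\delta$ and with some $a'\in(a,1)$, and set $\pi_t:=\Pi(\bar S_t)$. Let $M$ bound $|\rho|$ on the support of $\Pi'$. Since $\nu=(\sigma\Pi')(\bar S)\,v$, we have
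$$
\gamma\eta k(S)\nu^2=\frac{k(S)}{2k(\bar S)}\,(\lambda\Pi')^2(\bar S)\,v^2\leq\frac a2v^2\bone_{\{|\bar Y|\leq M\}}.
$$
On the other hand, $a^2<a$ and the Cauchy-Schwarz inequality yield
$$
\frac{a^2}{2T}Y_T^2\leq C+\frac a{2T}\big((|\bar Y_T|-M)^+\big)^2\leq C+\frac a2\int_0^Tv_t^2\bone_{\{|\bar Y_t|>M\}}dt.
$$
Combining these bounds with \eqref{gain}, \eqref{static}, and the boundedness of $\pi_T$, we obtain
$$
\gamma\Psi\leq C+\frac a2\int_0^Tv_t^2dt+\gamma\int_0^T\chi_tdW_t .
$$
The last term has all exponential moments, and $a<a'$. H\"older's inequality gives $J(\nu)<\infty$.
\end{proof}

\subsection{Finiteness of the value function}

For the converse, we first show that the agent cannot recover much after a given time, because the price may stay almost constant.

\begin{lemma}\label{le:pin}
There is a constant $C$ such that, for any control, any stopping time $\tau\leq T$, and any $\delta\in(0,1]$,
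$$
\log\EE[e^{\gamma\Psi}|\cF_\tau]\geq\gamma L_\tau+\gamma f(S_\tau)-C\left(\frac1{\delta^2}+\delta\sigma(S_\tau)+\frac{\delta^2\sigma(S_\tau)^2}{k(S_\tau)}\right).
$$
\end{lemma}
\begin{proof}
Let $A$ be the event that $|Y-Y_\tau|\leq\delta$ on $[\tau,T]$ and $\pi_\tau(Y_T-Y_\tau)\leq0$. Under the measure that makes $Y$ a Brownian motion, symmetry and the small ball estimate bound the $\cF_\tau$-conditional probability of $A$ from below by $e^{-C/\delta^2}$. As the drift of $Y$ is bounded, the Cauchy-Schwarz inequality gives the same bound under $\PP$, with a larger $C$. On $A$, \eqref{reg} implies $|S-S_\tau|\leq C\delta\sigma(S_\tau)$ and $k(S)\geq ck(S_\tau)$ on $[\tau,T]$. Thus, $f(S_T)\geq f(S_\tau)-C\delta\sigma(S_\tau)$ and, by \eqref{ibp},
$$
L_T-L_\tau\geq-\int_\tau^T\frac{(S_T-S_r)^2}{4\eta k(S_r)}dr\geq-C\frac{\delta^2\sigma(S_\tau)^2}{k(S_\tau)}.
$$
Restricting the expectation to $A$ proves the claim.
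\end{proof}

The main step is a change of measure under which the price rises at least as fast as the agent buys. When $D_+$ is finite, we will use the identity
\begin{equation}\label{itoD}
dD_+(S_t)=-g(S_t)\,dW_t+\mu(S_t)\,dt,\qquad \mu:=\frac{g\sigma\lambda'}{2\lambda},\qquad|\mu|\leq Cg.
\end{equation}

\begin{proposition}\label{prop:nec}
If there exists a feasible control, then $\pi_0\geq\beta_+(T)-D_+(s)$.
\end{proposition}
\begin{proof}
We may assume that $\beta_+(T)$ and $D_+(s)$ are finite. Note that $D_+(s)=\int_0^\infty g(\rho^{-1}(x))dx$ and that $\log g\circ\rho^{-1}$ is Lipschitz. Hence, $g(y)\to0$ and $k(y)\to\infty$ as $y\to\infty$.

Fix a feasible $\nu$ and $a\in(0,1)$. Let $R\to\infty$ along a sequence that attains the upper limit in $\beta_+(T)$, and put
$$
r:=\rho(R),\qquad h:=\frac r{aT},\qquad\tau:=T\wedge\inf\{t:Y_t\notin(-1,r)\}.
$$
Then, $r^2=O(R)$. On $\{S_\tau=R\}$, we use Lemma \ref{le:pin} with $\delta=R^{-1/2}(k(R)\wedge R)^{1/4}$. Since $\sigma(R)=O(R)$ and $k(R)\to\infty$, all three error terms are $o(R)$. On the complement, we use \eqref{jensen}. This gives
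\begin{equation}\label{stop}
J(\nu)\geq\EE e^{\gamma(L_\tau+G)},\qquad G:=\big(f(R)-o(R)\big)\bone_{\{S_\tau=R\}}-CR\,\bone_{\{S_\tau\neq R\}}.
\end{equation}

Next, we construct the measure. On $[0,\tau]$ the price stays in a compact subset of $I$, so \eqref{ibp} implies $\gamma L_\tau\geq\frac a2\int_0^\tau(\nu/g(S))^2dt-C_{R,a}$. By \eqref{stop},
\begin{equation}\label{nov}
\EE\exp\left(\frac a2\int_0^\tau\frac{\nu_t^2}{g(S_t)^2}dt\right)<\infty.
\end{equation}
Define
$$
\theta_t:=\max\left(\frac{a\nu_t}{g(S_t)},h\right)\bone_{\{t\leq\tau\}}.
$$
As $\theta^2\leq a^2(\nu/g(S))^2+h^2$, we have $\EE\exp(\frac1{2a}\int_0^T\theta_t^2dt)<\infty$. By Novikov's criterion, the stochastic exponential of $\int\theta\,dW$ is the density of a measure $\QQ\sim\PP$, under which $\tilde W:=W-\int\theta\,dt$ is a Brownian motion. Apply the entropy inequality \eqref{entropy} to $\frac1{2a}\int\theta^2dt$, with this integral and the density stopped when the integral reaches a level $n$. Since $1/a>1$, letting $n\to\infty$ shows that the entropy $\frac12\EE^\QQ\int_0^T\theta_t^2dt$ is finite. Then, \eqref{entropy} and \eqref{nov} yield $\EE^\QQ\int_0^\tau\nu_t^2dt<\infty$. Finally, we apply \eqref{entropy} to \eqref{stop}. The trading cost covers the entropy up to $h^2T/2$, and therefore
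\begin{equation}\label{dual}
\frac1\gamma\log J(\nu)\geq\EE^\QQ G-\EE^\QQ\int_0^\tau\pi_t\sigma(S_t)\theta_t\,dt-\frac{r^2}{2\gamma a^2T}.
\end{equation}

It remains to estimate the right hand side. On $[0,\tau]$, we have $Y_t\geq(h-C)t+\tilde W_t$ and $Y_t\geq-1$. Since $hT=r/a$, and since $g\circ\rho^{-1}$ is bounded on $[-1,\infty)$ and vanishes at infinity,
$$
\QQ(S_\tau=R)\to1,\qquad\EE^\QQ\int_0^\tau g(S_t)^2dt\to0 .
$$
In particular, $\EE^\QQ G=f(R)+o(R)$, and the $L^2(\QQ)$-norm of $N:=\int_0^\tau(\mu(S)dt-g(S)d\tilde W)$ tends to zero. Using $a\nu\leq g(S)\theta$, $\theta\geq0$, and \eqref{itoD}, we obtain, for $t\leq\tau$,
$$
a(\pi_t-\pi_0)\leq\int_0^\tau g(S)\theta\,dt=D_+(s)-D_+(S_\tau)+N\leq D_+(s)+N.
$$
The variable $\int_0^\tau\sigma(S)\theta\,dt=S_\tau-s-\int_0^\tau\sigma(S)d\tilde W$ has $\QQ$-mean $R+o(R)$ and $L^2(\QQ)$-norm $O(R)$. As $\sigma\theta\geq0$, it follows that
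$$
\EE^\QQ\int_0^\tau\pi_t\sigma(S_t)\theta_t\,dt\leq\left(\pi_0+\frac{D_+(s)}a\right)R+o(R).
$$
We divide \eqref{dual} by $R$, let $R\to\infty$, and then let $a\uparrow1$, recalling that $r^2=O(R)$. The result is $0\geq\beta_+(T)-\pi_0-D_+(s)$.
\end{proof}

\begin{theorem}\label{th:limit}
Under Assumption \ref{ass}, $u(\pi_0,Q)<\infty$ if and only if \eqref{cond} holds. Moreover, every feasible control satisfies, for each $t\in[0,T)$,
\begin{equation}\label{corridor}
\beta_+(T-t)-D_+(S_t)<\pi_t<D_-(S_t)-\beta_-(T-t)\qquad\text{a.s.}
\end{equation}
\end{theorem}
\begin{proof}
Sufficiency is Proposition \ref{prop:suff}. For necessity, the reflection $(S,\pi)\mapsto(-S,-\pi)$ allows us to consider only the lower bound, and we may assume that $\beta_+$ and $D_+$ are finite. Let $\nu$ be feasible, and view it as a functional of $W$. For fixed $t<T$ and almost every path of $W$ on $[0,t]$, freezing this path produces a feasible control for the problem with horizon $T-t$ and initial state $(S_t,\pi_t)$. Thus, Proposition \ref{prop:nec} gives
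$$
x_t:=\pi_t+D_+(S_t)-\beta_+(T-t)\geq0\qquad\text{a.s.}
$$
Suppose that $x_0=0$. As $t\downarrow0$, we have $|\pi_t-\pi_0|^2\leq t\int_0^t\nu_r^2dr=o(t)$ a.s., and $\beta_+(T-t)-\beta_+(T)=O(t)$. By \eqref{itoD}, $x_t/\sqrt t$ converges in law to a centered Gaussian variable with variance $g(s)^2>0$, which contradicts $x_t\geq0$. Hence, $x_0>0$. Applying this conclusion to the frozen problems, we obtain \eqref{corridor}.
\end{proof}

\begin{cor}
Under Assumption \ref{ass}, the value is finite for all $(\pi_0,Q)$ if and only if, at each infinite end of $I$, either $\rho(y)^2/|y|\to\infty$ or the integral of $1/(\sigma\sqrt k)$ diverges.
\end{cor}

This criterion does not involve $\eta$, $\gamma$, $T$, $l$, or $H$. The Bachelier model satisfies the first alternative. The Black-Scholes model never does, and it satisfies the second one only for $\alpha=0$.

\subsection{Indifference price near the position limit}

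In this subsection, we consider the model \eqref{BS} with $\alpha>0$, the payoff $H(y)=(y-K)^+$ with $K\geq0$, and $\pi_0=0$. Since $u(0,0)=0$, the ask price of $q>0$ calls is $A_K(q):=u(0,-q)$. Here $\beta_+=q$, and
$$
D(y):=D_+(y)=q^*\Big(\frac sy\Big)^{\alpha/2},\qquad q^*:=\frac2{\alpha\sigma_0\sqrt{2\gamma\eta s^\alpha}}.
$$

\begin{theorem}\label{th:blowup}
In the above setting, $A_K(q)<\infty$ if and only if $q<q^*$, and
\begin{equation}\label{lowerblow}
\liminf_{q\uparrow q^*}\ (q^*-q)\inf_{K\geq0}A_K(q)\geq\frac{q^*}\gamma.
\end{equation}
If $\alpha>1$, then $(q^*-q)A_K(q)\to q^*/\gamma$ as $q\uparrow q^*$, uniformly in $K$. If $\alpha=1$, then $(q^*-q)A_K(q)$ remains bounded, uniformly in $K$.
\end{theorem}
\begin{proof}
The first statement is a special case of Theorem \ref{th:limit}. Below, $g$ and $\mu$ are evaluated at $S_t$.

We begin with \eqref{lowerblow}. Fix $R>s$ and $a\in(0,1)$. The constants may depend on $R$ and $a$, but not on $q\in(0,q^*)$, $K$, $\nu$, or $\epsilon$. Let $\nu$ be feasible, so that $\pi\geq q-D(S)$ on $[0,T]$, by \eqref{corridor} and continuity. For $\epsilon>0$, define
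$$
x_t:=\int_0^t\nu_r^+dr+D(S_t)-q+\epsilon\geq\epsilon,\qquad m_t:=D(S_t)-D(R),\qquad a_t:=a\Big(1-\frac tT\Big),\qquad V_t:=\frac{a_tm_t}{x_t}.
$$
Let $\tau:=\inf\{t:V_t\leq M\}$, where $M\geq D(s/2)/(D(s/2)-q^*)>1$ will be chosen below. We have $V_t\leq M$ if $t=T$, if $S_t=R$, or if $S_t=s/2$. Hence, $\tau\leq T$ and $S\in[s/2,R]$ on $[0,\tau]$. Before $\tau$, we also have $x\leq m\leq D(s/2)$, which bounds $\int_0^\tau\nu^+dt$. As $\pi_\tau\geq-D(s/2)$, the integral $\int_0^\tau|\nu|dt$ is bounded as well. Thus, \eqref{ibp}, \eqref{jensen}, and $f\geq0$ imply
\begin{equation}\label{costonly}
\EE\exp\left(\frac12\int_0^\tau(\nu/g)^2dt\right)\leq CJ(\nu).
\end{equation}
By \eqref{itoD},
$$
dV=a_t\Big(\frac m{x^2}-\frac1x\Big)(g\,dW-\mu\,dt)+\left[a_tg^2\Big(\frac m{x^3}-\frac1{x^2}\Big)-\frac{am}{Tx}-\frac{a_tm}{x^2}\nu^+\right]dt.
$$
Let $Z_t:=\exp(V_t+\frac12\int_0^t(\nu/g)^2dr)$, and note that $\frac12(\nu/g)^2-a_tm\nu^+/x^2\geq-\frac12a_t^2g^2m^2/x^4$. This bound cancels the term of order $x^{-4}$ in $\frac12d\langle V\rangle$. Therefore, before $\tau$, the drift of $dZ/Z$ is at least
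$$
a_t(1-a_t)\frac{g^2m}{x^3}-\frac C{x^2}\geq\frac{(1-a)g^2M-C}{x^2},
$$
with $C$ independent of $M$. We choose $M$ so that this is nonnegative. Then, $Z$ stopped at $\tau$ is a local submartingale. It is dominated by an integrable variable, due to $V\leq C/\epsilon$ and \eqref{costonly}. Hence, $e^{V_0}\leq\EE Z_\tau\leq Ce^MJ(\nu)$. Letting $\epsilon\downarrow0$, we obtain
$$
\gamma A_K(q)\geq\frac{a\,(q^*-D(R))}{q^*-q}-C.
$$
Since $R>s$ and $a<1$ are arbitrary, \eqref{lowerblow} follows.

For the upper bound, fix $\epsilon\in(0,q^*-q)$ and define, anew,
$$
z_t:=q-\pi_t,\qquad x_t:=D(S_t)-\epsilon-z_t,\qquad V_t:=\frac{z_t}{x_t},\qquad\nu_t:=g^2\,\frac{x_t+z_t}{x_t^2}.
$$
This is a pathwise ODE for $\pi$. We solve it up to the time $\tau$ at which $x$ or $z$ reaches zero or $t$ reaches $T$, and we set $\nu=0$ afterwards. With $Z$ defined from $V$ and $\nu$ as before, the drift of $dZ/Z$ on $[0,\tau)$ equals
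$$
\frac{g^2z^2}{2x^4}+\frac{g^2z}{x^3}-\frac{\mu z}{x^2}-\frac{g^2(x+z)^2}{2x^4}=-\frac{\mu z}{x^2}-\frac{g^2}{2x^2}\leq0,
$$
because $\mu\geq0$. Thus, $Z$ is a positive local supermartingale on $[0,\tau)$, and its paths are bounded. It follows that $\int_0^T\nu_t^2dt<\infty$, and that $x$ can only reach zero together with $z$. In particular, $z_T=0$ on $\{\tau<T\}$. By Fatou's lemma,
$$
\EE\exp\left(\gamma\eta\int_0^Tk(S_t)\nu_t^2dt\right)\leq Z_0=\exp\left(\frac q{q^*-q-\epsilon}\right).
$$
On $[0,\tau]$, we have $S\leq D^{-1}(z+\epsilon)$. As $z$ and $D^{-1}$ are decreasing,
$$
q(S_T-K)^+-\int_0^T\pi_tdS_t\leq z_TS_T+\int_0^TS_t\nu_tdt\leq\int_0^qD^{-1}(y+\epsilon)\,dy.
$$
Consequently,
$$
A_K(q)\leq\frac q{\gamma(q^*-q-\epsilon)}+s\int_0^q\Big(\frac{q^*}{y+\epsilon}\Big)^{2/\alpha}dy+\frac{lq^2}2.
$$
The integral is $o(1/\epsilon)$ if $\alpha>1$, and $O(1/\epsilon)$ if $\alpha=1$. We take $\epsilon=\vartheta(q^*-q)$ with $\vartheta\in(0,1)$, let $q\uparrow q^*$, and, for $\alpha>1$, let $\vartheta\downarrow0$.
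\end{proof}

\begin{remark}
For $\alpha>1$, the convexity of $A_K$ implies that the marginal price is asymptotic to $q^*/(\gamma(q^*-q)^2)$. The limit also affects small positions: for any $\alpha>0$ and $q>0$, the ask price does not vanish as $K\to\infty$. Indeed, Jensen's inequality, \eqref{corridor}, and the Cauchy-Schwarz inequality yield
$$
\inf_{K\geq0}A_K(q)\geq\eta\,\EE\left[\frac{\big((q-D(S_T))^+\big)^2}{\int_0^TS_t^{-\alpha}dt}\right]>0.
$$
\end{remark}

\subsection{Boundedness of the optimal control}

We return to a general $\sigma$ and determine the scope of the endogenous boundedness established in \cite[Theorems 1 and 2]{EN}. As in that paper, the positive part starts from a capped problem. We then use a convexity inequality in place of their BSDE estimates.

\begin{theorem}\label{th:bounded}
Let Assumption \ref{ass} hold with $k\equiv1$.
\begin{itemize}
\item[(i)] If $\sigma$ is bounded, then $u$ is finite and $|\nu^*|\leq C(1+|\pi_0|)$, with $C$ independent of $\pi_0$.
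\item[(ii)] Suppose that $\sigma$ is unbounded, that $f(y)-by$ is bounded for some $b\in\RR$, and that $u(\pi_0,Q)<\infty$. Then, $\nu^*$ is not bounded by any constant, unless the optimal inventory is identically equal to $b$.
\end{itemize}
\end{theorem}

Part (ii) covers $H=0$, as well as calls and puts when $I=(0,\infty)$. The interval \eqref{cond} is open and contains $b$, so there always exist initial inventories $\pi_0\neq b$ to which it applies.

\begin{proof}
(i) Let $\nu$ be optimal under the constraint $|\nu|\leq N$. Since $\sigma$ is bounded, the loss of any bounded control has all exponential moments. Define
$$
\frac{d\QQ}{d\PP}:=\frac{e^{\gamma\Psi}}{J(\nu)},\qquad\Lambda_t:=\EE^\QQ[l\pi_T-(S_T-S_t)|\cF_t].
$$
By \eqref{ibp}, the derivative of $J$ at $\nu$ in a bounded direction $\nu'$ is $\gamma J(\nu)\EE^\QQ\int_0^T\nu'(2\eta\nu+\Lambda)dt$. Hence, $\nu$ is the projection of $-\Lambda/(2\eta)$ on $[-N,N]$, and $\nu(2\eta\nu+\Lambda)\leq0$. Fix $t$ and a bounded $\cF_t$-measurable $p$, and put
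$$
Z:=\Psi-L_t+QP_t,\qquad Z^p:=-\int_t^T(Q\Delta_r+p)\,dS_r+\frac l2p^2.
$$
By \eqref{ibp} and convexity,
$$
Z^p-Z\geq(p-\pi_t)\big(l\pi_T-(S_T-S_t)\big)-\int_t^T\nu_r\big(2\eta\nu_r+l\pi_T-(S_T-S_r)\big)dr,
$$
so that $\EE^\QQ[Z^p-Z|\cF_t]\geq(p-\pi_t)\Lambda_t$. Jensen's inequality gives
$$
e^{\gamma(p-\pi_t)\Lambda_t}\leq\EE^\QQ[e^{\gamma(Z^p-Z)}|\cF_t]=\frac{\EE[e^{\gamma Z^p}|\cF_t]}{\EE[e^{\gamma Z}|\cF_t]}\leq e^{C(1+p^2)}.
$$
In the last step, we used \eqref{jensen} for the denominator, and the boundedness of $\Delta$ and $\sigma$ for the numerator. The choice $p=\pi_t+(1+|\pi_t|)\,\mathrm{sgn}\,\Lambda_t$ yields $|\Lambda_t|\leq C(1+|\pi_t|)$. By Gronwall's lemma, $2\eta|\nu|\leq|\Lambda|\leq C(1+|\pi_0|)$, with $C$ independent of $N$. For large $N$, we thus have $2\eta\nu+\Lambda=0$. Then, by convexity and the moment bounds of Lemma \ref{le:basic}, $J(\nu')\geq J(\nu)$ for every feasible $\nu'$.

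(ii) Subtracting $b$ from the inventory and $by$ from $f(y)$, we may assume that $b=0$ and that $f$ is bounded. The penalty is shifted, but we only use that it is locally Lipschitz in $\pi_T$. Suppose that $\nu=\nu^*$ satisfies $|\nu|\leq N$, and that $\PP(|\pi_{t_0}|>2\epsilon)>0$ for some $t_0<T$ and $\epsilon>0$. Choose $t_0<t_1<t_2<t_3\leq T$ with $t_3-t_0\leq1\wedge(\epsilon/N)$. For any $M$, the event
$$
A:=\{|\pi_{t_0}|>2\epsilon,\ \sigma(S_{t_1})>M\}
$$
has positive probability, since the transition laws of $S$ have full support. The constants below do not depend on $M$. Let
$$
\tau:=t_2\wedge\inf\{t\geq t_1:|S_t-S_{t_1}|\geq1\},\qquad w_t:=\bone_A\,(t\wedge\tau-t_1)^+\in[0,1],
$$
and consider the inventory $\pi':=(1-w)\pi$, with losses $L'$ and $\Psi'$. Its rate is bounded, so \eqref{ibp} on $[t_1,\tau]$ gives $L'_\tau\leq L_\tau+Cw_\tau$. Moreover, $L'_T-L'_\tau\leq(1-w_\tau)(L_T-L_\tau)$. With $Z:=\Psi-L_\tau$, we deduce $\Psi'\leq L_\tau+Cw_\tau+(1-w_\tau)Z$ and, by Jensen's inequality,
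\begin{equation}\label{improve}
\EE[e^{\gamma\Psi'}|\cF_\tau]\leq\EE[e^{\gamma\Psi}|\cF_\tau]\left(\frac{e^{\gamma C}}{\EE[e^{\gamma Z}|\cF_\tau]}\right)^{w_\tau}.
\end{equation}
Let $G:=\int_\tau^{t_3}\pi\,dS$. On $A$, we have $|\pi|\geq\epsilon$ on $[\tau,t_3]$. Hence, by \eqref{reg} and the Burkholder-Davis-Gundy inequality,
$$
\EE[G|\cF_\tau]=0,\qquad\EE[G^2|\cF_\tau]\geq c\,\sigma(S_\tau)^2,\qquad\EE[G^4|\cF_\tau]\leq C\sigma(S_\tau)^4 .
$$
H\"older's inequality then gives $2\EE[G^-|\cF_\tau]=\EE[|G|\,|\cF_\tau]\geq c\,\sigma(S_\tau)$. Conditioning first on $\cF_{t_3}$, we obtain, on $A$,
$$
\EE[e^{\gamma Z}|\cF_\tau]\geq c\,\EE[e^{-\gamma G}|\cF_\tau]\geq c\,\sigma(S_\tau)\geq c\,(M-\sup|\sigma'|).
$$
As $w_\tau>0$ on $A$ and $w_\tau=0$ elsewhere, \eqref{improve} contradicts the optimality of $\nu$ for large $M$.
\end{proof}

In the Bachelier model, the values of the capped problems converge to the unconstrained value \cite[Corollary 1]{EN}. The next result shows that this fails in the Black-Scholes model, even for $\alpha=0$, where $u$ is always finite.

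\begin{proposition}\label{prop:cap}
In the model \eqref{BS}, let $f(y)=q(y-K)^+$, with $q>0$ and $\pi_0<q$. Then, no bounded control is feasible.
\end{proposition}
\begin{proof}
Let $\nu$ be feasible with $|\nu|\leq N$, and choose $t\in(0,T]$ with $4Nt\leq q-\pi_0$. By \eqref{jensen}, $J(\nu)\geq\EE e^{\gamma(L_t+qS_t-qK)}$. On the event $\{S_t\geq R,\ \sup_{r\leq t}S_r\leq2R\}$,
$$
L_t+qS_t\geq\pi_0s+(q-\pi_t)S_t+\int_0^t\nu_rS_rdr\geq\pi_0s+\frac{q-\pi_0}4R.
$$
By the Cameron-Martin formula, this event has probability at least $e^{-C\log^2R}$ for large $R$. Letting $R\to\infty$, we obtain $J(\nu)=\infty$, a contradiction.
\end{proof}

\section{Small impact expansion}\label{se:small}

We now let $\eta\to0$ with $(\pi_0,Q)$ fixed and, following \cite{EN}, take $l=\bar l\eta$ for some $\bar l\geq0$. The function $\ell:=\lambda/\sqrt\eta$ does not depend on $\eta$. We set
$$
\cI:=\frac{\ell(s)}2(\pi_0+Q\Delta_0)^2+\frac{Q^2}2\,\EE\int_0^T\ell(S_t)\zeta_t^2dt,
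$$
which is finite by \eqref{growth}, Lemma \ref{le:delta}, and the energy inequality of Appendix A.

\begin{lemma}\label{le:upper}
If $l=\bar l\eta$, then $u(\pi_0,Q)\leq-QP_0+\cI\sqrt\eta+o(\sqrt\eta)$ as $\eta\to0$.
\end{lemma}

The proof is given in Appendix B. The usual candidate, which reverts to the frictionless hedge at the speed $\gamma\sigma^2/\lambda$ (see \cite{MMS}), need not respect \eqref{corridor}. We therefore let the agent also replicate a reserve that costs $\eta$ and is large at extreme prices. At such prices, the reserve pays for a switch to a strategy of the type used in Proposition \ref{prop:suff}. For the matching lower bound, we estimate a tracking cost in probability, an approach introduced in \cite{CRT}.

\begin{theorem}\label{th:exp}
Let Assumption \ref{ass} hold, and let $l=\bar l\eta$. For any fixed $(\pi_0,Q)$, as $\eta\to0$, we have $u(\pi_0,Q)=-QP_0+\cI\sqrt\eta+o(\sqrt\eta)$ and
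\begin{equation}\label{expansion}
p^*=P_0-Q\,\EE\int_0^T\lambda(S_t)\,d\langle\Delta\rangle_t-\lambda(s)(\pi_0+Q\Delta_0)\Delta_0+o(\sqrt\eta).
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{jensen} and Lemma \ref{le:upper}, $0\leq u+QP_0=O(\sqrt\eta)$. Let $\nu$ be optimal, and put
$$
\varepsilon:=-Q\Delta-\pi,\qquad M_t:=\gamma\int_0^t\varepsilon_r\,dS_r,\qquad\cK_t:=\int_0^t\Big(\eta k(S_r)\nu_r^2+\frac\gamma2\sigma(S_r)^2\varepsilon_r^2\Big)dr.
$$
The process $Z:=e^{\gamma(L-QP+QP_0)}\geq e^M$ satisfies $dZ=Z\,(dM+\gamma\,d\cK)$. By \eqref{jensen}, its expectation at any stopping time is at most $e^{\gamma(u+QP_0)}$. Fix $\delta>0$, and let $\tau:=T\wedge\inf\{t:M_t\leq-\delta\}$. After localization, we obtain
\begin{equation}\label{K}
\gamma e^{-\delta}\,\EE\cK_\tau\leq e^{\gamma(u+QP_0)}-1=\gamma(u+QP_0)+O(\eta).
\end{equation}
In particular, $\EE M_\tau^2\leq2\gamma\EE\cK_\tau\to0$. Hence, $\PP(\tau<T)\to0$, and $\int_0^T\varepsilon_t^2dt\to0$ in probability.

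Choose $h\in C^2(\RR)$ with bounded $h'$ and $h''$, such that $|h'(x)|\leq|x|$ for all $x$, and $h(x)=x^2/2$ for $|x|\leq|\varepsilon_0|+1$. Choose a $C^1$ function $w:[0,T]\to[0,1]$ with $w(0)=1$ and $w(T)=0$, and let $B_t:=w(t)\ell(S_t)$. The integrand of $\cK$ is at least $\lambda(S)|\varepsilon\nu|$. Applying It\^o's formula to $Bh(\varepsilon)$, we deduce
\begin{align*}
\frac{\cK_T}{\sqrt\eta}\geq\int_0^TBh'(\varepsilon)\nu\,dt
={}&B_0h(\varepsilon_0)+\frac{Q^2}2\int_0^TBh''(\varepsilon)\zeta^2dt\\
&+\int_0^Th(\varepsilon)\,dB-Q\int_0^Th'(\varepsilon)\big(B\,d\Delta+d\langle B,\Delta\rangle\big).
\end{align*}
The processes $B$ and $\Delta$ do not depend on $\eta$, and the It\^o coefficients of $B$ have bounded paths. In addition, $|h(\varepsilon)|\leq C|\varepsilon|$, while $h'(\varepsilon)\to0$ and $h''(\varepsilon)\to1$ boundedly in $dt\otimes\PP$-measure. Thus, the right hand side converges in probability to $\frac12\ell(s)\varepsilon_0^2+\frac12Q^2\int_0^TB\zeta^2dt$. By Fatou's lemma, and by letting $w\uparrow1$ on $[0,T)$, we obtain $\liminf\EE\cK_\tau/\sqrt\eta\geq\cI$. As $\delta$ is arbitrary, \eqref{K} and Lemma \ref{le:upper} give the expansion of $u$.

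Finally, the convex functions $Q\mapsto(u+QP_0)/\sqrt\eta$ converge pointwise on $\RR$ to the quadratic function $\cI$. Their one-sided derivatives therefore converge to $\partial_Q\cI$, which is \eqref{expansion}.
\end{proof}

For constant $\sigma$ and $k\equiv1$, \eqref{expansion} is the formula of \cite[Theorem 3]{EN}. For $H(y)=y$, it reads $p^*\approx s-\lambda(s)(\pi_0+Q)$. Thus, to leading order, the agent quotes the underlying like an order book with density $1/\lambda$, and $D_+(s)$ is the total depth of this book above the current price. In the Black-Scholes model with $\alpha>0$, this depth is $q^*$. The linear impact in \eqref{expansion} then describes every fixed position as $\eta\to0$, but it cannot be extended to all positions of order $\eta^{-1/2}$: starting from $\pi_0=0$, the ask price of $q^*$ calls is infinite for every $\eta>0$.

\section{Appendix A}

We use two standard inequalities. The \emph{entropy inequality} states that, if $\QQ\ll\PP$ and $X$ is nonnegative or $\QQ$-integrable, then
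\begin{equation}\label{entropy}
\EE^\QQ X\leq\log\EE e^X+\EE^\QQ\log\frac{d\QQ}{d\PP}.
\end{equation}
The \emph{energy inequality} (see \cite{Ka}) states that, if $M$ is a continuous local martingale with $\EE[\langle M\rangle_T-\langle M\rangle_\tau|\cF_\tau]\leq c$ for all stopping times $\tau\leq T$, then $\EE\langle M\rangle_T^j\leq j!\,c^j$ for all integers $j\geq1$.

\medskip\noindent{\bf Proof of Lemma \ref{le:basic}.}
By \eqref{ibp},
$$
\Psi\geq\frac\eta2\int_0^Tk(S_t)\nu_t^2dt-|f(S_T)|-|\pi_0(S_T-s)|-\int_0^T\frac{(S_T-S_t)^2}{2\eta k(S_t)}dt.
$$
The last three terms do not depend on $\nu$ and have all moments, by \eqref{growth}. Hence, every moment of $\int_0^Tk(S)\nu^2dt$, and then of $\int_0^T\nu^2dt$, is bounded in terms of $J(\nu)$. In particular, $\int\pi\,dS$ is a martingale for a feasible $\nu$, and \eqref{jensen} follows from the conditional Jensen inequality.

By \eqref{ibp}, $\Psi$ is pathwise convex in $(\pi_0,Q,\nu)$, and it is strictly convex and continuous in $\nu\in L^2[0,T]$. H\"older's inequality gives the convexity of $u$, and strict convexity gives uniqueness. A minimizing sequence is bounded in $L^2(dt\otimes\PP)$. Suitable convex combinations of its tails converge in this space and, along a subsequence, a.s. in $L^2[0,T]$. The limit is optimal by Fatou's lemma, and it inherits any constraint $|\nu|\leq N$.\qed

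\medskip\noindent{\bf Proof of Lemma \ref{le:delta}.}
Let $\xi$ be the stochastic exponential of $\int\sigma'(S)dW$. The variable $S_T$ has a density, and its Malliavin derivative at time $t$ is $\sigma(S_t)\xi_T/\xi_t$. The chain rule for Lipschitz functions and the Clark-Ocone formula (see \cite{Nu}) give $dP=\Delta\,dS$, with $\Delta_t=\EE[H'(S_T)\xi_T/\xi_t|\cF_t]$. This is a bounded martingale under the measure with density $\xi_T$, so it has the stated representation. Under $\PP$, the drift of $\Delta^2$ is $\zeta^2-2\Delta\zeta\sigma'(S)\geq\zeta^2/2-C$. As $\Delta$ is bounded, localization yields the bound on $\zeta$.\qed

\section{Appendix B}

\noindent{\bf Proof of Lemma \ref{le:upper}.}
The constants in this proof do not depend on $\eta$, which is assumed to be small. With $C_0$ from \eqref{growth} and $n:=105C_0$, define the reserve
$$
R_t:=\eta e^{-n^2t/2}\cosh(nW_t)=\eta+\eta\int_0^t\psi_r\,dS_r,\qquad\psi_t:=\frac{ne^{-n^2t/2}\sinh(nW_t)}{\sigma(S_t)}.
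$$
By Assumption \ref{ass}, the It\^o coefficients of $\psi$ are bounded by $C(|\psi|+1/\sigma(S))$, and $d\ell(S)=\ell(S)(\mu^\ell dt+\zeta^\ell dW)$ with bounded $\mu^\ell$ and $\zeta^\ell$.

\smallskip\emph{Step 1: tracking.} Let $\varphi:=-Q\Delta+\eta\psi$, and write $d\varphi=\mu^\varphi dt+\zeta^\varphi dW$. Let $\pi^\circ$ solve
$$
d\pi^\circ_t=\frac{\gamma\sigma(S_t)^2}{\lambda(S_t)}\,\varepsilon_t\,dt,\qquad\varepsilon:=\varphi-\pi^\circ,\qquad\pi^\circ_0=\pi_0.
$$
Then, $|\pi^\circ_t|\leq|\pi_0|\vee\sup_{r\leq t}|\varphi_r|$. Put $M:=\gamma\int\varepsilon\,dS$ and $X:=M+\frac12\langle M\rangle$. The trading cost of $\pi^\circ$ equals $\langle M\rangle/(2\gamma)$, so its running loss satisfies
\begin{equation}\label{Lcirc}
\gamma(L^\circ_t-QP_t+QP_0)=X_t+\gamma(\eta-R_t).
\end{equation}
By It\^o's formula, up to a martingale increment,
\begin{equation}\label{itoeps}
\frac{d\langle M\rangle}{\gamma\sqrt\eta}=-d\Big(\frac{\ell(S)\varepsilon^2}2\Big)+\ell(S)\Big(\frac{(\zeta^\varphi)^2}2+\varepsilon(\mu^\varphi+\zeta^\varphi\zeta^\ell)+\frac{\varepsilon^2\mu^\ell}2\Big)dt.
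\end{equation}
We have $\sup|\varepsilon|\leq C(1+\sup|\psi|)$, and the latter variable has all moments. Hence, \eqref{itoeps} gives $\EE\langle M\rangle_T=O(\sqrt\eta)$, so that $\varepsilon\to0$ in $dt\otimes\PP$-measure. Using \eqref{itoeps} again, with dominated convergence and $\psi_0=0$, we obtain
\begin{equation}\label{EM}
\EE\langle M\rangle_T\leq\gamma\cI\sqrt\eta+o(\sqrt\eta).
\end{equation}

\smallskip\emph{Step 2: stopping.} Let $\tau:=T\wedge\inf\{t:\eta|\psi_t|\geq\eta^{-1/25}\}$. By Markov's inequality, $\PP(\tau<T)=O(\eta^j)$ for every $j$. By \eqref{growth}, $|\psi|\geq c\,(e^{104C_0|W|}-1)$. Therefore, on $[0,\tau]$,
\begin{equation}\label{stopped}
e^{C_0|W|}\leq C\eta^{-1/100},\qquad\ell(S)\leq C\eta^{-1/50},\qquad|\varepsilon|\leq C\eta^{-1/25},\qquad|\mu^\varphi|+|\zeta^\varphi|\leq C(|\zeta|+\eta^{-1/25}).
\end{equation}
Taking conditional expectations in \eqref{itoeps} and using Lemma \ref{le:delta}, we find that $\EE[\langle M\rangle_\tau-\langle M\rangle_\vartheta|\cF_\vartheta]\leq C\eta^{2/5}$ for all stopping times $\vartheta\leq\tau$. Fix $p\geq1$. The energy and Burkholder-Davis-Gundy inequalities show that $\|\langle M\rangle_\tau\|_p=O(\eta^{2/5})$, that $\|M_\tau\|_p=O(\eta^{1/5})$, and that $\EE e^{p\langle M\rangle_\tau}$ stays bounded as $\eta\to0$. Since $\EE e^{\pm pM_\tau}\leq(\EE e^{2p^2\langle M\rangle_\tau})^{1/2}$, the same is true of $\EE e^{p|X_\tau|}$. A second order Taylor expansion and \eqref{EM} yield
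\begin{equation}\label{EX}
\EE e^{X_\tau}=1+\EE\langle M\rangle_\tau+O(\eta^{3/5})\leq1+\gamma\cI\sqrt\eta+o(\sqrt\eta).
\end{equation}

\smallskip\emph{Step 3: the switch.} Fix a function $\Pi$ as in \eqref{gain} that equals $\pm\mathrm{Lip}(f)$ near each end $\pm\infty$ of $I$, so that $f-\Phi\leq C$. By \eqref{reg}, there is $C_1\geq1$ such that $|y-z|\leq C_1\delta\sigma(z)$ whenever $|\rho(y)-\rho(z)|\leq3\delta\leq3$. Apply Lemma \ref{le:pursuit} with $a=1/2$ and $\delta:=1/(4nC_1)$. We use the inventory $\pi:=\pi^\circ$ on $[0,\tau]$ and, for $t>\tau$,
$$
\pi_t:=\Pi(\bar S_t)+zw_t,\qquad z:=\pi^\circ_\tau-\Pi(\bar S_\tau),\qquad w_t:=\Big(1-\frac1\delta\int_\tau^t|v_r|dr\Big)^+ .
$$
This process is absolutely continuous, and $|z|\leq2\eta^{-1/25}$. In particular, $l\pi_T^2\leq C\eta^{23/25}$. On $\{\tau=T\}$, \eqref{Lcirc} gives
\begin{equation}\label{good}
\gamma(\Psi+QP_0)\leq X_\tau+C\eta^{23/25}.
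\end{equation}

On $\{\tau<T\}$, the definition of $\tau$, \eqref{growth}, and \eqref{stopped} imply
$$
R_\tau\geq\frac{\eta^{-1/25}\sigma(S_\tau)}n\geq c\,\eta^{-3/100},\qquad1+|S_\tau|\leq C\eta^{-1/100}.
$$
As long as $w_t>0$, we have $|Y_t-Y_\tau|\leq3\delta$. Since $w$ decreases from $1$, integration by parts yields
$$
\left|z\int_\tau^Tw_t\,dS_t\right|\leq|z|\,C_1\delta\,\sigma(S_\tau)\leq\frac{R_\tau}2.
$$
After $\tau$, the trading cost satisfies
$$
\gamma\eta k(S)\nu^2\leq C\eta\,\big(1+z^2k(S_\tau)\big)v^2\leq C\eta^{91/100}v^2\leq\frac{v^2}{16}.
$$
Moreover, by \eqref{gain},
$$
f(S_T)+QP_\tau-\int_\tau^T\Pi(\bar S_t)\,dS_t\leq C(1+|S_\tau|)+\int_\tau^T\chi_t\,dW_t .
$$
For small $\eta$, the remaining half of $R_\tau$ exceeds $C(1+|S_\tau|)+\eta+l\pi_T^2/2$. Adding these estimates to \eqref{Lcirc}, we obtain, on $\{\tau<T\}$,
$$
\gamma(\Psi+QP_0)\leq X_\tau+\frac1{16}\int_0^Tv_t^2dt+\gamma\int_\tau^T\chi_t\,dW_t .
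$$
The exponential of each term on the right is bounded in $L^4$ as $\eta\to0$. By H\"older's inequality, the event $\{\tau<T\}$ contributes at most $C\,\PP(\tau<T)^{1/4}=o(\sqrt\eta)$ to $\EE e^{\gamma(\Psi+QP_0)}$. Together with \eqref{EX} and \eqref{good}, this gives $\EE e^{\gamma(\Psi+QP_0)}\leq1+\gamma\cI\sqrt\eta+o(\sqrt\eta)$, and the lemma follows.\qed

\end{document}
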